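# On the Limits of Restarted Subspace Optimization for Quasar-Convex Problems with Non-Unique Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarts give Nemirovski's Conjugate Gradient method an accelerated linear rate on smooth quasar-convex functions with quadratic growth, provided that the minimizer is unique. We study what remains of this rate when quasar-convexity holds with respect to one minimizer out of many. We consider deterministic methods in high dimension with $N$ gradient computations and free exact minimization over subspaces. The condition number $\kappa=L/\mu$ is assumed to exceed an absolute constant.

Suppose first that the function is star-convex with respect to the minimizer nearest to the starting point, the initial residual is at most $\varepsilon_0$, and the gradient error is at most $\delta$. Then the best guaranteed residual is of order $\varepsilon_0\min\{1,\kappa^2/N^4+(\delta^2/(\mu\varepsilon_0))^{2/3}\}$, so no method guarantees linear convergence. For star-convexity with respect to an arbitrary minimizer, the complexity is governed by the affine dimension $d\ge1$ of the solution set. With exact gradients, a known optimal value and small $\varepsilon$, it is of order $d\sqrt\kappa\log(1/\varepsilon)$ under quadratic growth and $\min\{d\sqrt\kappa,\kappa\}\log(1/\varepsilon)$ under the Polyak–Łojasiewicz condition. With an inexact gradient, acceleration down to the noise level is lost already for $d=1$.

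## Introduction

Quasar-convexity [3] keeps a weakened convexity inequality only between an arbitrary point and one minimizer, which we call the *centre*. This is enough for acceleration. The Sequential Subspace Optimization method (SESOP) [5] has the rate $O(LR^2/(\gamma^2N^2))$ on this class [2]. Here $L$ is the smoothness constant, $\gamma$ is the quasar-convexity parameter and $R$ is the distance to the centre. The rate is optimal [4].

For convex functions, quadratic growth turns such a rate into an accelerated linear one, however many minimizers there are [9]. The restart argument was carried over to quasar-convex functions in [2] for Nemirovski's Conjugate Gradient (CG) method. Kuruzov and Stonyakin [1] extended it to a gradient with additive error $\delta$. Their method reaches an accuracy $\varepsilon$ of order $\delta^2/(\gamma^2\mu)$ in $O(\gamma^{-1}\sqrt\kappa\log(\varepsilon_0/\varepsilon))$ iterations.

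The setting of [1] allows many minimizers, as is natural for over-parameterized systems [8]. The centre is fixed, while growth is measured by the distance to the whole solution set. In the analysis of one run, the centre is taken to be the minimizer nearest to the starting point. Restarts need this property again at every restart point. It is automatic if the minimizer is unique or if every minimizer is a centre, and our results do not affect these cases. We show that otherwise it cannot be dispensed with, whatever deterministic method is used, and we find the rates that hold in its absence.

The closest known lower bounds do not show this effect. Hinder, Sidford and Sohoni [4] treat quasar-convex functions without growth, and strongly quasar-convex functions, whose minimizer is unique. Yue, Fang and Lin [10] prove the bound $\Omega(\kappa\log(1/\varepsilon))$ under the Polyak–Łojasiewicz (PL) condition alone. Hermant [11] observes that their function has a unique minimizer and is strongly quasar-convex; by the upper bound of [2], its parameter $\gamma$ must be small. Our bounds hold for $\gamma=1$.

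The paper contains three results.

**1. The optimal rate and noise level when the centre is the nearest minimizer.** For fixed $\gamma$, the optimal residual decreases like $N^{-4}$ and stops at a level of order $\delta^{4/3}$. This level lies strictly between the two that appear in [1], which are of orders $\delta$ and $\delta^2$.

**2. The price of the dimension of the solution set.** For an arbitrary centre, exact gradients and small $\varepsilon$, each dimension of the solution set costs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ gradients. Under the PL-condition this continues until the complexity of Gradient Descent is reached. For fixed $\gamma$ and a known optimal value, these bounds are matched by Gradient Descent and a new CG method that remembers its restarts. The subproblems of the new method have dimension $O(d\log(1/\varepsilon))$.

**3. One dimension suffices when the gradient is inexact.** For an arbitrary centre at distance at most $R$, a line of minimizers raises the attainable residual under quadratic growth to order $\delta R$. Under the PL-condition, a ray of minimizers makes Gradient Descent optimal in order for reaching the level $O(\delta^2/\mu)$ when $\delta$ is small.

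We use several known ideas: the resisting oracle and the plane search of Nemirovski and Yudin [6], non-convex zero-chains [12], and geometrically decreasing scales along a chain [10]. Section 3 was guided by source conditions and Tikhonov regularization for linear ill-posed problems [13, 14], where the rate $N^{-4}$ is classical. The bound of Section 4 has the form of the estimate for linear CG with $d$ isolated small eigenvalues [15].

## 1. Problem Statement

We minimize a function $f:\mathbb R^n\to\mathbb R$ with an $L$-Lipschitz gradient, starting from the origin. Its solution set $X^*$ is non-empty and its optimal value is $f^*$. The available gradient $g$ satisfies
$$\|g(x)-\nabla f(x)\|\le\delta\qquad\forall x\in\mathbb R^n. \tag{1}$$
By $\dim X^*$ we mean the dimension of the affine hull of $X^*$.

**Definition 1.1.** Let $\gamma\in(0,1]$. The function $f$ is *$\gamma$-quasar-convex with centre* $x^*\in X^*$ if
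$$\langle\nabla f(x),x-x^*\rangle\ge\gamma\,(f(x)-f^*)\qquad\forall x\in\mathbb R^n.$$
For $\gamma=1$ it is called *star-convex*.

A star-convex function is $\gamma$-quasar-convex for every $\gamma$. By Euler's identity, a non-negative differentiable function that is positively homogeneous of degree two in $x-x^*$ is star-convex with centre $x^*$.

**Definition 1.2.** Let $0<\mu\le L$. The *quadratic growth condition* and the *PL-condition* are, respectively,
$$f(x)-f^*\ge\frac\mu2\operatorname{dist}^2(x,X^*)\qquad\forall x, \tag{QG}$$
$$f(x)-f^*\le\frac1{2\mu}\|\nabla f(x)\|^2\qquad\forall x. \tag{PL}$$

Condition (PL) implies (QG) with the same constant [7]. We put $\kappa=L/\mu$. As in [1], the unit of cost is a full-dimensional gradient.

**Definition 1.3.** An *$N$-step method* ($N\ge1$) is a deterministic algorithm that adaptively makes requests of two kinds and then outputs a point.

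- It asks for $g(x)$ at no more than $N$ points.
- It names linear subspaces and receives the entire restriction of $f$ to each of them. The sum of their dimensions is bounded by some number $B$ independent of $n$.

Requests of the second kind cover function values, exact low-dimensional gradients and global minimization over low-dimensional sets. Thus SESOP and restarted CG are methods in this sense. All lower bounds below hold in every dimension $n\ge5N+B+1$, even if the method knows $f^*$ and all parameters of the class.

The letters $c,C,\kappa_0$ denote positive absolute constants; $c$ and $C$ may change from line to line. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, coordinatewise for vectors.

## 2. Subspace Optimization Methods

Both of our upper bounds use the following version of the CG method. It optimizes exactly over a compact convex set $P$ in a subspace $W$, and makes CG steps in $W^\perp$. Let $\Pi$ be the orthogonal projector onto $W^\perp$.

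> **Algorithm 1. One run of the CG method**
>
> **Input:** anchor $z$, subspace $W$, non-empty compact convex set $P\subset W$, radius $\rho>0$, number of iterations $T$, a rule for weights $w_k>0$.
>
> Take any $x_0\in z+P$ and put $q_0=0$. For $k=0,\dots,T-1$:
>
> 1. Let $Y_k=\operatorname{Lin}(\Pi(x_k-z),q_k)$. Let $B_k$ be the closed ball in $Y_k$ with centre $0$ and radius $\max\{\rho,\|\Pi(x_k-z)\|\}$.
> 2. Find a minimizer $\hat x_k$ of $f$ on $z+P+B_k$ and put $g_k=\Pi g(\hat x_k)$.
> 3. Let $x_{k+1}$ be the better of the points $\hat x_k$ and $\hat x_k-g_k/L$. Put $q_{k+1}=q_k+w_kg_k$.
>
> **Return** the point $\hat x_{T-1}$ and the direction $u=-q_T/\|q_T\|\in W^\perp$ (with $u=0$ if $q_T=0$).

**Lemma 2.1.** *Let $f$ be $L$-smooth, let (1) hold, and put $h_k=\Pi\nabla f(\hat x_k)$. Then $f(x_{k+1})\le f(\hat x_k)\le f(x_k)$ and*
$$\|h_k\|^2\le2L\big(f(\hat x_k)-f(x_{k+1})\big)+\delta^2. \tag{2}$$
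*Moreover, every point $x^*$ with $(I-\Pi)(x^*-z)\in P$ and $\|\Pi(x^*-z)\|\le\rho$ satisfies*
$$\sum_{k<T}w_k\langle\nabla f(\hat x_k),\hat x_k-x^*\rangle\le\langle u,x^*-z\rangle_+\Big(\sum_{k<T}w_k^2\|h_k\|^2\Big)^{1/2}+2\rho\delta\sum_{k<T}w_k. \tag{3}$$

The next lemma reduces a lower bound to the construction of a single function.

**Lemma 2.2.** *Let $\Phi:\mathbb R^p\to\mathbb R$ be $L_0$-smooth, where $2\le L_0\le2\kappa$, and let $\min\Phi=0$. Suppose that $\Phi$ is $\gamma$-quasar-convex and satisfies (QG) or (PL) with constant $L_0/\kappa$. Suppose also that subspaces $\{0\}=E_0\subset E_1\subset\dots\subset E_N$ satisfy*
$$\operatorname{dist}(\nabla\Phi(v),E_{k+1})\le\delta_0\qquad\forall v\in E_k,\ k<N.$$
*Let $\eta>0$ and $n\ge p+N+B+1$. Then for every $N$-step method there are $f$, $g$ and a linear isometry $U:\mathbb R^p\to\mathbb R^n$ with the following properties.*

1. *The function $f$ is $L$-smooth and $\gamma$-quasar-convex, and it satisfies the same condition, (QG) or (PL), with constant $\mu$. Its centre and solution set are the images of those of $\Phi$ under $\eta U$.*
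2. *We have $f^*=0$, $f(0)=\frac L{L_0}\eta^2\Phi(0)$ and $\|g-\nabla f\|\le\frac L{L_0}\eta\delta_0$.*
3. *The output $\hat x$ of the method satisfies $f(\hat x)\ge\frac L{L_0}\eta^2\inf_{E_N}\Phi$.*

These lemmas are proved in Appendices A and B.

## 3. Convergence when the Centre Is the Nearest Minimizer

In this section $f$ satisfies (QG), $f(0)-f^*\le\varepsilon_0$, and the centre is a minimizer nearest to the origin. These are the assumptions on $f$ under which one run of CG is analyzed in [1, Theorem 3.2]. Put
$$\theta=\frac{\delta^2}{\mu\varepsilon_0}.$$

### 3.1. Lower Bound

**Theorem 3.1.** *Let $\kappa\ge\kappa_0$, $\varepsilon_0>0$ and $\delta\ge0$. For every $N$-step method there are an $L$-smooth star-convex function $f$ satisfying (QG) and a map $g$ satisfying (1) with the following properties. The centre is the unique minimizer nearest to the origin, $f(0)-f^*=\varepsilon_0$, and*
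$$f(\hat x)-f^*\ge c\,\varepsilon_0\min\Big\{1,\ \frac{\kappa^2}{N^4}+\theta^{2/3}\Big\}.$$

*Proof.* We take an ill-conditioned quadratic function and add a coordinate that can switch most of it off. This coordinate provides quadratic growth, but the method never discovers it.

*Step 1 (the switch).* For a vector $y$ and a number $z$, put
$$S(y,z)=\frac{(\|y\|^2-z^2)_+^2}{\|y\|^2},\qquad S(0,z)=0.$$
On the open cone $\|y\|>|z|$ we have $S=\|y\|^2-2z^2+z^4/\|y\|^2$, whose Hessian is bounded there by an absolute constant. Both $S$ and $\nabla S$ tend to zero at the boundary of the cone, and $S=0$ outside it. Hence $\nabla S$ is Lipschitz with an absolute constant. Also, $S$ is homogeneous of degree two and even in $z$, and
$$S(y,0)=\|y\|^2,\qquad S(y,z)\ge(\|y\|-|z|)_+^2.$$

*Step 2 (the function).* Fix an integer $m\ge1$ and numbers $\tau\ge m$ and $\alpha\in(0,1]$. Write $x=(a,v,z)\in\mathbb R\times\mathbb R^m\times\mathbb R$. Put $a^*=\alpha m\sqrt\tau$, $x^*=(a^*,\mathbf 1,0)$, and
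$$r=\Big(\alpha(a-a^*),\ \frac{v_1-1}{\sqrt\tau},\ v_2-v_1,\ \dots,\ v_m-v_{m-1}\Big),$$
$$\omega=(m\sqrt\tau,\ m\sqrt\tau,\ m-1,\ \dots,\ 1).$$
The vector $r$ is a linear function of $x-x^*$ with operator norm at most $2$. Direct computation gives
$$\langle\omega,r\rangle=\langle x^*,x-x^*\rangle,\qquad\|\omega\|\le\sqrt3\,a^*/\alpha. \tag{4}$$
Let $r^\perp$ be the component of $r$ orthogonal to $\omega$, and define
$$\Phi(x)=\frac{\langle\omega,r\rangle^2}{\|\omega\|^2}+S(r^\perp,z).$$
This function is $L_0$-smooth with an absolute constant $L_0\ge2$. It is non-negative and homogeneous of degree two in $x-x^*$, so it is star-convex with centre $x^*$. By (4), every minimizer $\bar x$ satisfies $\bar x-x^*\perp x^*$. Therefore $x^*$ is the unique minimizer nearest to the origin.

*Step 3 (quadratic growth).* Given $x$, add $-\langle\omega,r\rangle/a^*$ to $a$. By (4), this number has absolute value at most $\sqrt{3\Phi(x)}/\alpha$. The change makes $\langle\omega,r\rangle$ zero and moves $r$ by at most $\sqrt{3\Phi(x)}$. After it, $\|r^\perp\|-|z|\le(1+\sqrt3)\sqrt{\Phi(x)}$, so increasing $|z|$ by this amount gives a minimizer. Thus
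$$\operatorname{dist}(x,\operatorname{Argmin}\Phi)\le5\sqrt{\Phi(x)}/\alpha.$$
We choose $\alpha^2=25L_0/(2\kappa)$, which is at most $1$ for $\kappa\ge\kappa_0$. Then (QG) holds with constant $L_0/\kappa$.

*Step 4 (the residual).* On the hyperplane $z=0$ we have $\Phi=\|r\|^2$ and $\partial_z\Phi=0$. In particular, $\Phi(0)=\alpha^4m^2\tau+1/\tau$. If also $v_m=0$, then $(v_1-1)+\sum_{i\ge2}(v_i-v_{i-1})=-1$. The Cauchy–Schwarz inequality then gives $\|r\|^2\ge1/(\tau+m-1)\ge1/(2\tau)$. So
$$\frac{\Phi(x)}{\Phi(0)}\ge\frac1{2(1+\alpha^4m^2\tau^2)}\qquad\text{whenever }v_m=z=0. \tag{5}$$
We apply Lemma 2.2 in two ways, each time choosing $\eta$ so that $f(0)=\varepsilon_0$.

First take $m=\tau=N+1$. For $k\ge1$, let $E_k$ be the subspace of the coordinates $a,v_1,\dots,v_k$. Then $\delta_0=0$, and (5) gives the bound $c\,\varepsilon_0\min\{1,\kappa^2/N^4\}$.

If $\delta>0$, we can instead take $m=1$ and $\alpha^2\tau=\max\{1,(50/\theta)^{1/3}\}$. For $k\ge1$, let $E_k$ be the $a$-axis. Then $\delta_0=2/\tau$, and the squared gradient error is at most
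$$\frac L{L_0}\cdot\frac{\varepsilon_0\delta_0^2}{\Phi(0)}\le\frac{25\mu}{2\alpha^2}\cdot\frac{4\varepsilon_0}{\alpha^4\tau^3}=\frac{50\mu\varepsilon_0}{(\alpha^2\tau)^3}\le\delta^2.$$
Now (5) gives the bound $c\,\varepsilon_0\min\{1,\theta^{2/3}\}$. The larger of the two bounds proves the theorem. ∎

**Remark 1.** Take $\delta=0$ and let $N$ grow. Theorem 3.1 shows that the linear rate of [1, Theorem 3.3] fails if quasar-convexity is assumed only with respect to the minimizer nearest to the initial point. The first run ends close to $X^*$, but it need not end equally close to the centre.

### 3.2. CG Method with Regularized Restarts

The bound is attained by adding a decreasing Tikhonov term, which draws the restart points towards the centre.

**Theorem 3.2.** *Let $f$ be $L$-smooth, satisfy (QG), and be $\gamma$-quasar-convex with a centre $x^*$ that is a minimizer nearest to the origin. Let (1) hold and $f(0)-f^*\le\varepsilon_0$. There is an $N$-step method, which uses $L,\mu,\gamma,\varepsilon_0,\delta$ and subproblems of dimension at most two, such that*
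$$f(\hat x)-f^*\le C\varepsilon_0\min\Big\{1,\ \frac{\kappa^2}{\gamma^6N^4}+\frac{\theta^{2/3}}{\gamma^2}\Big\}.$$

*Proof.* Put $F=f-f^*$ and $R=\sqrt{2\varepsilon_0/\mu}$, so that $\|x^*\|\le R$ by (QG). For $j\ge0$, define
$$\lambda_j=\gamma\mu2^{-j},\qquad e_j=\frac{4\lambda_j^2R^2}{\gamma^2\mu}=8\varepsilon_04^{-j},\qquad f_j(x)=F(x)+\frac{\lambda_j}2\big(\|x\|^2-\|x^*\|^2\big).$$
The function $f_j$ is $2L$-smooth and has the inexact gradient $g(x)+\lambda_jx$. Its unknown additive constant does not affect the method.

*Step 1 (properties of $f_j$).* The function $f$ is non-decreasing along rays from $x^*$. Hence $X^*$ contains the segment from $x^*$ to any $\bar x\in X^*$. Since $x^*$ is nearest to the origin, $\langle\bar x-x^*,x^*\rangle\ge0$. Take $\bar x$ nearest to $x$. By (QG) and Young's inequality,
$$\lambda_j\langle x-x^*,x^*\rangle\ge-\lambda_jR\sqrt{2F(x)/\mu}\ge-\frac\gamma2F(x)-\frac\gamma4e_j.$$
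We also have
$$f_j(x)=F(x)+\lambda_j\langle x-x^*,x^*\rangle+\frac{\lambda_j}2\|x-x^*\|^2,$$
$$\langle\nabla f_j(x),x-x^*\rangle\ge\gamma F(x)+\lambda_j\langle x-x^*,x^*\rangle+\lambda_j\|x-x^*\|^2.$$
These three relations imply
$$f_j(x)\ge\frac12F(x)+\frac{\lambda_j}2\|x-x^*\|^2-e_j, \tag{6}$$
$$\langle\nabla f_j(x),x-x^*\rangle\ge\frac\gamma2f_j(x)-\frac\gamma4e_j. \tag{7}$$

*Step 2 (one restart).* We construct points $z_j$ with $f_j(z_j)\le e_j$. By (6), such points satisfy $F(z_j)\le4e_j$. We can take $z_0=0$.

Given $z_{j-1}$, the identity $f_j=(f_{j-1}+F)/2$ yields $f_j(z_{j-1})\le10e_j$. So (6) gives
$$\|z_{j-1}-x^*\|\le\rho:=\sqrt{22e_j/\lambda_j},\qquad f_j(z_{j-1})-\inf f_j\le11e_j.$$
Run Algorithm 1 on $f_j$ with smoothness constant $2L$, anchor $z_{j-1}$, $W=P=\{0\}$, radius $\rho$, unit weights and $T=\lceil250\gamma^{-1}\sqrt{L/\lambda_j}\,\rceil$. Let $z_j$ be the returned point.

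By (2), $\sum_k\|h_k\|^2\le44Le_j+T\delta^2$. Hence (3), (7) and the monotonicity of the values give
$$\frac\gamma2f_j(z_j)-\frac\gamma4e_j\le\frac{\rho\sqrt{44Le_j}}T+3\rho\delta.$$
The first term on the right is at most $\gamma e_j/8$. So is the second, provided that $8^{-j}\ge1600\,\theta/\gamma^3$. Under this condition $f_j(z_j)\le e_j$.

*Step 3 (the number of restarts).* The first $j$ runs use at most $900\gamma^{-3/2}\sqrt\kappa\,2^{j/2}$ gradients. Continue as long as this number is at most $N$ and the condition of Step 2 holds. The last index $j\ge0$ reached satisfies
$$4^{-(j+1)}\le\max\Big\{\frac{900^4\kappa^2}{\gamma^6N^4},\ \Big(\frac{1600\,\theta}{\gamma^3}\Big)^{2/3}\Big\}.$$
Since $F(z_j)\le32\varepsilon_04^{-j}$, it remains to output the better of $z_j$ and $0$. ∎

**Remark 2.** For $\gamma=1$ the two theorems agree up to absolute constants. For every fixed $\gamma$ and $\theta\le1$, the best attainable residual is of order $\varepsilon_0^{1/3}(\delta^2/\mu)^{2/3}$. Thus the noise term $\delta\sqrt{\varepsilon_0/\mu}$ of [1, Theorem 3.2] can be improved by changing the method, but it cannot be lowered to $\delta^2/\mu$.

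## 4. Convergence for an Arbitrary Centre

From now on the centre is any minimizer with $\|x^*\|\le R$. This is the convention of [1, Section 1].

### 4.1. Lower Bound for a $d$-Dimensional Solution Set

We need a chain that is hard to minimize in a variable $y$ and becomes easy when a second variable $v$ is large.

**Lemma 4.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $s_1\ge\dots\ge s_m>0$, and let $\sum_{i\ge k}s_i^2\le Hs_k^2$ for all $k$. Then there is a $C_0$-smooth function $h(y,v)$ on $\mathbb R^m\times\mathbb R^m$ such that:*

*(a) $\|y-s\|^2\le h\le C_0\|y-s\|^2$;*

*(b) if $y_i=v_i=0$ for all $i>k$, then $\partial_{y_i}h=\partial_{v_i}h=0$ for all $i>k+1$;*

*(c) $h\le C_0H\|\nabla_yh\|^2$ and $\|\nabla_vh\|\le C_0\min\{\|\nabla_yh\|,\|s\|\}$;*

*(d) if $v^*\ge Ms$ coordinatewise, where $M=C_0(1+\gamma H)$, then*
$$\langle\nabla_yh,y-s\rangle+\langle\nabla_vh,v-v^*\rangle+2\langle v_-,v^*\rangle\ge\gamma h.$$

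The proof is in Appendix C.

**Theorem 4.2.** *Let $\kappa\ge\kappa_0$, $\gamma\in(0,1]$, $R>0$, $\delta=0$, and let $d\ge1$ be an integer. Choose one of the conditions (QG) and (PL), and put*
$$K=d\sqrt\kappa\ \text{ for (QG)},\qquad K=\min\{d\sqrt\kappa,\kappa\}\ \text{ for (PL)}.$$
*For every $N$-step method there is an $L$-smooth $\gamma$-quasar-convex function that satisfies the chosen condition, has $\|x^*\|\le R$ and a convex solution set with $\dim X^*\le d$, and for which*
$$f(\hat x)-f^*\ge\frac{c\,LR^2}{(1+\gamma\min\{N,K\})^2}\,e^{-CN/K}.$$

*Proof.* Let $\alpha=\sqrt{C_1/\kappa}\le1$, where the absolute constant $C_1\ge1$ is chosen below. Put $K_0=d/\alpha$ for (QG) and $K_0=\min\{d/\alpha,\alpha^{-2}\}$ for (PL). Then $\max\{1,K/C_1\}\le K_0\le K$. Apply Lemma 4.1 with
$$m=2N,\qquad s_i=e^{-i/K_0},\qquad H=2\min\{N,K_0\}.$$

*Step 1 (the convex part).* Split $\{1,\dots,m\}$ into at most $d$ blocks of consecutive indices, each of length at most $\lceil m/d\rceil$. Define
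$$Q(v)=\sum_{i,\,i+1\text{ in one block}}(v_i-e^{-\alpha}v_{i+1})^2+\|v_-\|^2.$$
Its zero set $Z$ is a convex cone with one generator for each block.

Given $v$, define $\bar v\in Z$ by $\bar v_i=e^{-\alpha(l-i)}(v_l)_+$, where $l$ is the last index of the block containing $i$. Let $\mathcal S$ be the shift within blocks: $(\mathcal Sv)_i=v_{i+1}$, except that $(\mathcal Sv)_l=0$ at last indices. Since $\|\mathcal S\|\le1$,
$$\sqrt{Q(v)}\ge\|(I-e^{-\alpha}\mathcal S)(v-\bar v)\|\ge(1-e^{-\alpha})\|v-\bar v\|\ge\frac\alpha2\|v-\bar v\|.$$
Convexity gives $Q(v)\le\|\nabla Q(v)\|\,\|v-\bar v\|$. Hence
$$\frac{\alpha^2}4\operatorname{dist}^2(v,Z)\le Q(v)\le\frac4{\alpha^2}\|\nabla Q(v)\|^2. \tag{8}$$

*Step 2 (growth).* Let $\Phi(y,v)=h(y,v)+Q(v)$. This function is $L_0$-smooth with an absolute constant $L_0$. By (a), its solution set is $\{s\}\times Z$. By (a) and (8), it satisfies (QG) with constant $\alpha^2/2$.

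By (c), $\|\nabla Q\|\le\|\nabla_v\Phi\|+C_0\|\nabla_y\Phi\|$. So (c) and (8) give
$$\Phi\le C(H+\alpha^{-2})\|\nabla\Phi\|^2.$$
In the PL case $H\le2\alpha^{-2}$. Thus, for a sufficiently large $C_1$, the chosen condition holds with constant $L_0/\kappa$.

*Step 3 (the centre).* On a block with first index $i_0$, put $v_i^*=Ms_{i_0}e^{\alpha(i-i_0)}$. Then $v^*\in Z$ and $v^*\ge Ms$. Since
$$\langle\nabla Q(v),v-v^*\rangle=2Q(v)+2\langle v_-,v^*\rangle,$$
property (d) shows that $\Phi$ is $\gamma$-quasar-convex with centre $(s,v^*)$.

We have $i-i_0\le m/d$ and $\alpha/d\le1/K_0$. Therefore $v_i^*\le Ms_ie^{2m/K_0}$, and
$$\|(s,v^*)\|^2\le2M^2e^{8N/K_0}\|s\|^2.$$

*Step 4 (the residual).* Let $E_k=\{y_i=v_i=0\text{ for }i>k\}$. By (b) and the form of $Q$, we have $\nabla\Phi(E_k)\subset E_{k+1}$. On $E_N$,
$$\Phi\ge\sum_{i>N}s_i^2\ge\frac12e^{-2N/K_0}\|s\|^2. \tag{9}$$
Lemma 2.2 with $\eta=R/\|(s,v^*)\|$ gives $f(\hat x)-f^*\ge LR^2e^{-10N/K_0}/(4L_0M^2)$, as required. ∎

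**Remark 3.** For (QG) and $d\ge N$, the bound is $cLR^2/(1+\gamma N)^2$. For $N\ge1/\gamma$ this is the order of the SESOP rate [2], which needs no growth at all. So without a restriction on $X^*$, quadratic growth does not improve the worst case, even when $\kappa$ is an absolute constant.

### 4.2. CG Method with Memory of Restarts

To match the lower bound, we use each run of Algorithm 1 to find a half-space that contains the centre. The next run is confined to this half-space, even if this increases the function value. The method takes a target level $\ell$, which can be $f^*$ if that value is known.

> **Algorithm 2. Restarted CG method with memory**
>
> **Input:** $L,\mu,\gamma,R$, level $\ell$, accuracy $\varepsilon$.
>
> Put $T=\lceil28\sqrt\kappa/\gamma\rceil$ and $W_0=P_0=\{0\}$. For $j=1,2,\dots$:
>
> 1. Run Algorithm 1 with anchor $0$, $W=W_{j-1}$, $P=P_{j-1}$, $\rho=R$ and $w_k=1/(f(\hat x_k)-\ell)$. As soon as $f(\hat x_k)\le\ell+\varepsilon$, stop and **return** $\hat x_k$.
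> 2. Let $z_j$ and $u_j$ be the point and the direction produced by the run. Put $D_j=\gamma T\sqrt{(f(z_j)-\ell)/(8L)}$.
> 3. Put $W_j=W_{j-1}+\operatorname{Lin}(z_j,u_j)$ and $P_j=\{v\in W_j:\|v\|\le R,\ \langle u_j,v\rangle\ge D_j\}$.

**Theorem 4.3.** *Let $f$ be $L$-smooth and $\gamma$-quasar-convex with $\|x^*\|\le R$. Let (QG) hold, $\dim X^*\le d$, $\delta=0$ and $0\le\ell-f^*\le2\varepsilon$. Put*
$$J=(d+1)\big\lceil\log_2(2+\mu R^2/\varepsilon)\big\rceil.$$
*Then Algorithm 2 is well defined and returns a point with $f\le\ell+\varepsilon$ within $2J+1$ runs. Its subproblems have dimension at most $4J+2$, and the number of gradients is*
$$O\Big(\frac{(d+1)\sqrt\kappa}\gamma\log\Big(2+\frac{\mu R^2}\varepsilon\Big)\Big).$$

*Proof.* *Step 1 (the half-spaces contain the centre).* Suppose that the projection of $x^*$ onto $W_{j-1}$ lies in $P_{j-1}$, as it does for $j=1$. Suppose also that run $j$ does not stop.

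The numbers $F_k=f(\hat x_k)-\ell$ are non-increasing and exceed $\varepsilon$. Hence $F_k\le f(\hat x_k)-f^*\le3F_k$. By (2),
$$\sum_{k<T}\frac{\|h_k\|^2}{F_k^2}\le2L\sum_{k<T-1}\Big(\frac1{F_{k+1}}-\frac1{F_k}\Big)+\frac{6L}{F_{T-1}}\le\frac{8L}{F_{T-1}}.$$
By quasar-convexity, the left side of (3) is at least $\gamma T$. Therefore $\langle u_j,x^*\rangle\ge D_j>0$. So $u_j$ is a unit vector, and the projection of $x^*$ onto $W_j$ lies in $P_j$. By induction the method is well defined.

Put $\Lambda=\sqrt{\mu R^2/\varepsilon}$. From (QG) and the choice of $T$ we also get
$$\operatorname{dist}(z_j,X^*)\le\sqrt{6F_{T-1}/\mu}\le\frac{D_j}4,\qquad\frac{4R}\Lambda\le D_j\le R. \tag{10}$$

*Step 2 (a lower bound for a determinant).* Suppose that $2J+1$ runs have been completed without stopping. The vectors $u_j$ are orthonormal. Let $\mathcal I$ be either $\{2,4,\dots,2J\}$ or $\{3,5,\dots,2J+1\}$, and consider the $J\times J$ matrix
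$$A=\big(\langle u_{i-1},z_j\rangle\big)_{i,j\in\mathcal I}.$$
If $i>j$, then $i\ge j+2$. In this case $u_{i-1}$ is orthogonal to $W_j$, which contains $z_j$. So $A$ is triangular.

The projection of $z_j$ onto $W_{j-1}$ lies in $P_{j-1}$. Thus column $j$ has norm at most $R$, and its diagonal entry is at least $D_{j-1}$. Consequently,
$$\det A\ge\prod_{j\in\mathcal I}D_{j-1}.$$

*Step 3 (an upper bound for the same determinant).* The map $x\mapsto(\langle u_{i-1},x\rangle)_{i\in\mathcal I}$ does not increase distances. It sends $X^*$ into a linear subspace $\mathcal A$ of dimension at most $d+1$. Split each column of $A$ into its components in $\mathcal A$ and $\mathcal A^\perp$. For column $j$, their norms are at most $R$ and $D_j/4$, respectively, by (10).

Expand the determinant by multilinearity into $2^J$ terms. A term with more than $d+1$ columns from $\mathcal A$ vanishes. Applying Hadamard's inequality and (10) to the other terms, we obtain
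$$\det A\le2^J\Lambda^{d+1}\prod_{j\in\mathcal I}\frac{D_j}4.$$

Compare this with Step 2, and multiply the resulting inequalities for the two choices of $\mathcal I$. All the $D_j$ except the first and the last cancel, leaving
$$4^J\le\Lambda^{2d+2}\,\frac{D_{2J+1}}{D_1}\le\Lambda^{2d+3}.$$
This contradicts the definition of $J$. Finally, $\dim W_j\le2j$, which gives the bound on the dimension of the subproblems. ∎

Under (PL) and (1), Gradient Descent with step $1/L$ satisfies [16]
$$f(x_N)-f^*\le(1-1/\kappa)^N\big(f(0)-f^*\big)+\frac{\delta^2}{2\mu}. \tag{11}$$
Since $f(0)-f^*\le LR^2/2$, Theorems 4.2 and 4.3 and estimate (11) give the following result.

**Corollary 4.4.** *Consider $L$-smooth star-convex functions with $\|x^*\|\le R$, $\dim X^*\le d$ and known $f^*$. Let $d\ge1$, $\kappa\ge\kappa_0$, $\delta=0$ and $\varepsilon\le cLR^2/K^4$, with $K$ as in Theorem 4.2. In high dimension, the least $N$ for which an $N$-step method guarantees the residual $\varepsilon$ is*
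$$\Theta\Big(d\sqrt\kappa\,\log\frac{LR^2}\varepsilon\Big)\ \text{ under (QG)},\qquad\Theta\Big(\min\{d\sqrt\kappa,\kappa\}\log\frac{LR^2}\varepsilon\Big)\ \text{ under (PL)}.$$

**Remark 4.** If $d$ is known but $f^*$ is not, one more logarithmic factor suffices. Suppose that we have a point with value $\bar f$ and a bound $G\ge\bar f-f^*$; initially $G=LR^2/2$. Make at most $2J+1$ runs of Algorithm 2 with $\ell=\bar f-G/2$ and accuracy $G/4$, abandoning the attempt if some $P_j$ is empty. If a point is returned, its residual is at most $3G/4$. Otherwise Theorem 4.3 implies $\ell<f^*$, so the old residual is below $G/2$. In both cases $G$ can be replaced by $3G/4$.

### 4.3. Lower Bounds with Inexact Gradient

Theorem 4.3 relies on exact gradients, which gradually reveal the directions along $X^*$. A small error can hide these directions completely.

**Theorem 4.5.** *Let $\kappa\ge\kappa_0$ and $0<\delta\le\mu R$. For every $N$-step method and each statement below, there are an $L$-smooth star-convex function $f$ with $\|x^*\|\le R$ and a map $g$ satisfying (1) for which that statement holds.*

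1. *The function satisfies (QG), $X^*$ is a line, and $f(\hat x)-f^*\ge\delta R/4$.*
2. *The function satisfies (PL), $X^*$ is a ray, and $f(\hat x)-f^*\ge c\,\dfrac{\delta R}\kappa\,e^{-CN/\kappa}$.*

*Proof.* 1. Fix a function $\psi\in C^\infty(\mathbb R)$ such that $\psi\ge1/2$, $\psi=1$ outside $[1/2,2]$, and $\psi(t)=t^2$ near $t=1$. Put $\Gamma(a,b)=b^2\psi(a/b)$ and $\Gamma(a,0)=0$. This function is homogeneous of degree two and infinitely differentiable away from the origin. Hence it is $L_0$-smooth with an absolute constant $L_0\ge2$.

Let $\alpha^2=L_0\delta/(LR)\le1$ and
$$\Phi(\zeta,y)=\Gamma\big(\alpha(1-\zeta),\ \alpha-y\big).$$
This function is star-convex with centre $(1,\alpha)$. It vanishes exactly on the line $y=\alpha$, and $\Phi\ge(y-\alpha)^2/2$. Near the origin $\Phi=\alpha^2(1-\zeta)^2$.

Apply Lemma 2.2 with all $E_k=\{0\}$, $\delta_0=2\alpha^2$ and $\eta=R/2$. The gradient error is at most $\delta$, and the residual is at least $\delta R/4$.

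2. Put $K_0=\kappa/C_1\ge1$. Apply Lemma 4.1 with $\gamma=1$, $m=2N$, $s_i=e^{-i/K_0}$ and $H=2K_0$. Let $\beta^2=\min\{1,M\delta/(LR)\}$ and
$$\Phi(y,\zeta)=h\big(y,\ \beta\zeta s/\|s\|\big)+\zeta_-^2,\qquad\zeta^*=M\|s\|/\beta.$$
This function is $L_0$-smooth with $L_0=C_0+2$, and its solution set is $\{s\}\times[0,\infty)$. As in Step 2 of Theorem 4.2, property (c) gives $\Phi\le CH\|\nabla\Phi\|^2$. So (PL) holds with constant $L_0/\kappa$ if the absolute constant $C_1$ is large enough.

For $v=\beta\zeta s/\|s\|$ and $v^*=Ms$ we have $\langle v_-,v^*\rangle=\beta^2\zeta_-\zeta^*\le\zeta_-\zeta^*$. By (d), $\Phi$ is therefore star-convex with centre $(s,\zeta^*)$. The norm of this point is at most $2\zeta^*$.

Let $E_k$ be the subspace of the coordinates $y_1,\dots,y_k$. By (b) and (c), Lemma 2.2 applies with $\delta_0=C_0\beta\|s\|$. For $\eta=R/(2\zeta^*)$, the gradient error is at most $LR\beta^2/M\le\delta$. Estimate (9) still holds, so the residual is at least
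$$\frac{LR^2\beta^2}{8L_0M^2}\,e^{-2N/K_0}=\frac1{8L_0}\min\Big\{\frac{LR^2}{M^2},\frac{\delta R}M\Big\}\,e^{-2N/K_0}.$$
It remains to use $M\le C\kappa$ and $\delta\le\mu R$. ∎

**Remark 5.** Both statements are sharp in the following sense. By Lemma 2.1, one run of Algorithm 1 with $z=0$, $W=\{0\}$, $\rho=R$ and unit weights gives a residual of at most $LR^2/T+3\delta R$ on a star-convex function. So $\delta R$ is the right order in the first statement.

By the second statement, reaching the level $196\delta^2/\mu$ of [1, Theorem 3.4] requires $\Omega(\kappa\log(\mu R/\delta))$ gradients when $\delta\le c\mu R/\kappa^2$. By (11), Gradient Descent needs no more in order. Thus the factor $\sqrt\kappa$ in that theorem becomes $\kappa$ if the centre may be an arbitrary point of a ray of minimizers.

## Conclusion

For quasar-convex problems, the accelerated linear rate of restarted CG depends on more than the growth of the function. If the centre is only known to be the minimizer nearest to the starting point, the optimal rate under quadratic growth is $N^{-4}$ and the optimal noise level is $\delta^{4/3}$. If the centre is arbitrary and the gradient is exact, the complexity under quadratic growth is proportional to the dimension of the solution set. With an inexact gradient, one dimension is enough to lose the guarantees that hold for a unique minimizer.

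Several questions remain open. Theorems 3.2 and 4.3 are shown to be optimal only for fixed $\gamma$, and our lower bounds concern deterministic methods. We have not treated the PL-condition together with the assumption of Section 3. Finally, Algorithm 2 assumes exact solutions of non-convex subproblems whose dimension grows with $d$. We do not know whether its complexity can be attained when every function evaluation is counted.

## Appendix A. Proof of Lemma 2.1

Step 3 of Algorithm 1 does not change the component in $W$. Therefore $x_k\in z+P+B_k$, and the values are monotone. By smoothness,
$$f(\hat x_k-g_k/L)\le f(\hat x_k)-\frac1{2L}\big(\|h_k\|^2-\|g_k-h_k\|^2\big),$$
which gives (2).

Let $h_k'$ be the projection of $h_k$ onto $Y_k$. Put $y_k=-\rho h_k'/\|h_k'\|$, or $y_k=0$ if $h_k'=0$. The point $z+(I-\Pi)(x^*-z)+y_k$ is feasible for the $k$-th subproblem. The first-order optimality condition for this point gives
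$$\langle\nabla f(\hat x_k),\hat x_k-x^*\rangle\le\langle h_k,z-x^*\rangle-\rho\|h_k'\|\le\langle g_k,z-x^*\rangle+\rho\delta-\rho\|h_k'\|.$$
So the left side of (3) is at most
$$\|q_T\|\,\langle u,x^*-z\rangle_++\rho\sum_{k<T}w_k(\delta-\|h_k'\|). \tag{12}$$

Since $h_k-h_k'$ is orthogonal to $q_k$,
$$\|q_{k+1}\|\le\big(\|q_k\|^2+w_k^2\|h_k\|^2\big)^{1/2}+w_k(\|h_k'\|+\delta).$$
For $t\ge0$ we have $\sqrt{(a+t)^2+b^2}\le\sqrt{a^2+b^2}+t$. By induction,
$$\|q_T\|\le\Big(\sum_{k<T}w_k^2\|h_k\|^2\Big)^{1/2}+\sum_{k<T}w_k(\|h_k'\|+\delta).$$
Substitute this into (12) and use $\langle u,x^*-z\rangle_+\le\rho$ for the second sum. The terms with $\|h_k'\|$ cancel, and (3) follows. ∎

## Appendix B. Proof of Lemma 2.2

For a linear isometry $U$, put
$$\Phi_U(x)=\Phi(U^\top x)+\|x-UU^\top x\|^2,\qquad f(x)=\frac L{L_0}\eta^2\,\Phi_U(x/\eta).$$
The two summands of $\Phi_U$ depend on orthogonal components of $x$. The second is $2$-smooth and star-convex, and it satisfies (QG) and (PL) with constant $2$. This gives property 1 and the values of $f^*$ and $f(0)$. After rescaling the requests and the answers, it remains to treat $\Phi_U$ with error $\delta_0$.

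We construct $U$ while the method runs. After $k$ gradient requests, $U$ is fixed on $E_k$. When the method names a point or a subspace, we require $U(E_k^\perp)$ to be orthogonal to it. For every point $x$ covered by the request, $v=U^\top x$ then lies in $E_k$ and is already determined. So is the value $\Phi_U(x)=\Phi(v)+\|x\|^2-\|v\|^2$. This answers the subspace requests.

For a gradient request, extend $U$ to $E_{k+1}$ subject to all the requirements made so far. Return
$$U\operatorname{Proj}_{E_{k+1}}\nabla\Phi(v)+2(x-Uv).$$
This vector differs from $\nabla\Phi_U(x)$ by at most $\delta_0$, however $U$ is completed. A repeated request receives its previous answer. At points that are never requested, we let $g$ be the exact gradient.

We may assume that exactly $N$ gradient requests are made. Finally, we require $U(E_N^\perp)$ to be orthogonal to the output $\hat x$, and complete $U$. At most $N+B+1$ vectors enter the requirements, so all extensions exist when $n\ge p+N+B+1$. We obtain $U^\top\hat x\in E_N$, which proves property 3. ∎

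## Appendix C. Proof of Lemma 4.1

**Construction.** Fix two functions $\sigma,b\in C^\infty(\mathbb R)$ with the following properties.

- $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, $\sigma'>0$ on $(0,1)$, $\sigma(1/2)=1/2$, and $\sigma(t)\le4t^2$.
- $b\ge0$, $b=0$ outside $[1/2,2]$, $b'\ge-1$, and $b'(5/4)=-1$.

Put $\varphi(t,\xi)=\sigma(t/2)\,\sigma(1/2-\xi)$. Then
$$0\le\varphi\le t^2,\qquad\partial_t\varphi\ge0,\qquad0\le-\partial_\xi\varphi\le C\min\{1,t^2\}.$$
Both derivatives vanish if $t\le0$ or $\xi\ge1/2$. If $\varphi>1/8$, both factors of $\varphi$ exceed $1/8$. Since $\sigma'$ is bounded away from zero on $[\sigma^{-1}(1/8),3/4]$, we have
$$\partial_t\varphi\ge c\quad\text{if }\varphi>\tfrac18,\ t\le\tfrac32;\qquad-\partial_\xi\varphi\ge c\quad\text{if }\varphi>\tfrac18,\ \xi\ge-\tfrac14. \tag{13}$$

For $i=1,\dots,m$, let
$$t_i=1-\frac{y_i}{s_i},\quad\xi_i=\frac{v_i}{s_i},\quad\varphi_i=\varphi(t_i,\xi_i),\quad a_i=t_i^2+\varphi_i,\quad p_i=\sigma(8\varphi_i-1).$$
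Put $p_0=0$ and define
$$h(y,v)=\sum_{i=1}^ms_i^2\big(a_i+p_{i-1}\,b(a_i)\big).$$

**Smoothness and property (a).** The function $b(a_i)$ vanishes for $|t_i|\ge3/2$. Hence each bracket has bounded second derivatives in $(t_{i-1},\xi_{i-1},t_i,\xi_i)$. Since $s_i\le s_{i-1}$ and each variable enters at most two summands, $h$ is $C$-smooth. Property (a) follows from $t_i^2\le a_i\le2t_i^2$ and $0\le b(a_i)\le Ca_i$.

**Derivatives.** We have $\partial_{y_i}h=-s_iT_i$ and $\partial_{v_i}h=-s_iV_i$, where
$$T_i=2\chi_it_i+(\chi_i+\beta_i)\,\partial_t\varphi_i,\qquad V_i=(\chi_i+\beta_i)\,|\partial_\xi\varphi_i|,$$
$$\chi_i=1+p_{i-1}b'(a_i),\qquad\beta_i=8\sigma'(8\varphi_i-1)\,\frac{s_{i+1}^2}{s_i^2}\,b(a_{i+1})\ \ (i<m),\qquad\beta_m=0.$$
The numbers $\chi_i$ and $\beta_i$ lie in $[0,C]$, and $\beta_i=0$ unless $\varphi_i>1/8$. Each of the two terms of $T_i$ is zero or has the sign of $t_i$.

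**Property (b).** For $i>k+1$ we have $(t_{i-1},\xi_{i-1})=(t_i,\xi_i)=(1,0)$. Hence $\varphi_{i-1}=\varphi_i=1/4$, $p_{i-1}=1$ and $a_i=5/4$. So $\chi_i=\beta_i=0$, and $T_i=V_i=0$.

**Two kinds of indices.** Call $i$ *regular* if $p_{i-1}=0$ or $|t_i|\ge3/2$. For a regular index $\chi_i=1$, so $|T_i|\ge2|t_i|$. The $i$-th summand of $h$ is then
$$s_i^2a_i\le2s_i^2t_i^2\le s_i^2\min\{t_iT_i,\ T_i^2\}. \tag{14}$$

If some index is not regular, let $k$ be the first index with $p_k>0$. Then $k$ is regular and $t_k^2\ge\varphi_k>1/8$, so $T_k^2\ge1/2$. All irregular indices exceed $k$ and have $|t_i|<3/2$. Therefore their summands add up to at most
$$C\sum_{i>k}s_i^2\le CHs_k^2. \tag{15}$$

**Property (c).** Since $H\ge1$ and $T_k^2\ge1/2$, estimates (14) and (15) give
$$h\le CH\sum_is_i^2T_i^2=CH\|\nabla_yh\|^2.$$
Clearly $V_i\le C$, so it remains to show that $V_i\le C|T_i|$. If $|t_i|\ge3/2$, this follows from $|T_i|\ge3$. Otherwise $\chi_i|\partial_\xi\varphi_i|\le C\chi_i|t_i|$, and (13) gives $\beta_i|\partial_\xi\varphi_i|\le C\beta_i\,\partial_t\varphi_i$. Both right sides are at most $C|T_i|$.

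**Property (d).** Its left side equals
$$\sum_is_i^2t_iT_i+\sum_is_i^2V_i\Big(\frac{v_i^*}{s_i}-\xi_i\Big)+2\langle v_-,v^*\rangle.$$
Every term is non-negative, because $v_i^*/s_i\ge M\ge1$ and $V_i=0$ for $\xi_i\ge1/2$. By (14), the first sum dominates the regular summands of $h$.

If there are irregular indices, consider the index $k$ chosen above. It has $\xi_k<1/2$. If $\xi_k\ge-1/4$, then $V_k\ge c$ by (13), and the second sum is at least $c(M-1/2)s_k^2$. If $\xi_k<-1/4$, the last term is at least $Ms_k^2/2$. Since $M=C_0(1+\gamma H)$, in both cases this exceeds $\gamma$ times the bound (15), provided that $C_0$ is large enough. ∎
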